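\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spanop}{\operatorname{span}}
\newcommand{\cN}{\mathcal N}
\newcommand{\bk}{\mathbf k}

\title{Sharp Memory Bounds for Delay Closure of the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors and in the worst case over spectra with Weyl-type growth, how many delays are needed to predict an observable of a semidiscrete heat equation for all future times from noise-free samples. If prediction starts at time $T$ and the normalized accuracy is $e^{-L}$, the number is of order $1/T+(L/T)^{1/2}$ in one dimension, $L/T$ in two, and $\min\{L^{4/3}/T,(L/T)^{3/2}\}$ in three, with at least one delay always used. The upper bound needs no burn-in, visibility, or eigenvalue separation, and it is attained by autonomous rollout of the one-step least-squares closure. The lower bound holds for one explicit constant-coefficient problem in each dimension, on fine meshes and for $L$ above a constant. It covers all nonlinear predictors and all choices of sampling times in $[0,T]$. For that problem and a fixed time lag we also find the exact leading constant in the exponent of the error. The upper bound persists, with high probability, for closures fitted to sufficiently many trajectories with standard Gaussian initial states.
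\end{abstract}

\section{Introduction}

A sensor in a diffusing medium records a single coordinate of a large state. A delay closure predicts this record from its own past, and such closures are widely used in flow map learning~\cite{CX}. The basic question about them is how much of the past must be kept.

We study this question for the system
\[
  \dot U=-A_hU,\qquad y=b^TU,
\]
where $A_h\in\mathbb R^{N\times N}$ is a symmetric positive-definite discretization of a diffusion operator in dimension $d\le3$, and $y$ is sampled with lag $\tau$. Exact closures exist but may need $N$ delays~\cite{LX}. Han, Xiu, and Zikatanov~\cite{HXZ} showed that smoothing permits shorter approximate closures. Put $\Phi_\tau=e^{-\tau A_h}$. Suppose that the $j$th eigenvalue of $A_h$ is at least $\widetilde c\,j^{2/d}$ and that $b$ has a component in each of the first $r$ eigenspaces. Their main result~\cite[Theorem~4.5]{HXZ} gives
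\begin{equation}\label{eq:HXZ}
 \dist\bigl(\Phi_\tau^{s+k}b,\ \spanop\{\Phi_\tau^sb,\dots,\Phi_\tau^{s+r-1}b\}\bigr)
 \le\Gamma_{r,k}\,e^{-\widetilde c s\tau(r+1)^{2/d}}\|b\|_2 .
\end{equation}
Here $s$ is the number of discarded, or burn-in, samples, and $\Gamma_{r,k}\ge1$ is controlled by an inverse Vandermonde matrix. The estimate gives no decay when $s=0$. Even if $\Gamma_{r,k}$ is ignored, it asks for about $(L/\widetilde cs\tau)^{d/2}$ delays to reach accuracy $e^{-L}$. It comes with no lower bound, and it does not cover the rollout of the least-squares closures computed in~\cite{HXZ}.

In this paper we replace \eqref{eq:HXZ} by an estimate of optimal order in $r$, $s$, and $\tau$ jointly. Let $T=(s+r)\tau$ be the time of the first forecast, and define
\begin{equation}\label{eq:N}
 \cN_1(L,T)=\max\Bigl\{\frac1T,\Bigl(\frac LT\Bigr)^{1/2}\Bigr\},\quad
 \cN_2(L,T)=\frac LT,\quad
 \cN_3(L,T)=\min\Bigl\{\frac{L^{4/3}}T,\Bigl(\frac LT\Bigr)^{3/2}\Bigr\}.
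\end{equation}
Under the growth condition alone, and for $L\ge1$, a constant multiple of $1+\cN_d(L,\widetilde cT)$ delays makes the least-squares closure accurate to $e^{-L}$ for all future times (Theorem~\ref{thm:upper}). Conversely, consider the constant-coefficient problem of Section~\ref{sec:model}, which is anisotropic for $d=2,3$, on a fine mesh and with $L$ above a constant. No predictor has error below $e^{-L}$ if it uses at most a small multiple of $\cN_d(L,T)$ samples, wherever they are placed in $[0,T]$ (Theorem~\ref{thm:lower}).

Thus burn-in and history matter, up to constants, only through their total duration $T$. For fixed $\tau$ and $s$, the number of delays grows like $L^{d/(d+2)}$ in place of $L^{d/2}$, and Theorem~\ref{thm:exact} gives the exact constant for the model problem. In three dimensions with $T$ fixed, the order $L^{4/3}$ is smaller than the number $L^{3/2}$ of modes that still exceed the tolerance at time $T$.

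Several ingredients come from earlier work. Chebyshev polynomials give dimension-free one-step predictors with geometric convergence, as used by Marsden and Hazan~\cite{MH}. Combining a Chebyshev factor with factors that annihilate outlying eigenvalues is classical for conjugate gradients~\cite{AL}, and the resulting superlinear convergence is described by potential theory in~\cite{BK,BH}. The rollout of the least-squares closure is a Lanczos approximation of matrix powers. Lanczos approximations are compared with best Krylov approximations in~\cite{DGK,ACGMM,Sch,CP}, and Galerkin residuals with minimal residuals in~\cite{CM}. We need a comparison whose constant depends on neither the power nor the condition number, and we prove one in Theorem~\ref{thm:LS}. Recovery of the initial state from time samples at one point is a related problem, treated by DeVore and Zuazua~\cite{DZ}. Our lower bound uses an exponential sum with a zero of high order, a device that G\"uichal~\cite{Gu} used for the cost of heat control, and a comparison argument of the kind known for Descartes systems~\cite{BE}.

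Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:rollout} reduces the rollout error to a polynomial extremal problem. Section~\ref{sec:main} proves the matching bounds. Section~\ref{sec:data} treats closures fitted to data.

\section{Problem Setup}\label{sec:setup}

Let $A_h$ be symmetric positive definite, $b\ne0$, and $d\in\{1,2,3\}$. The observable is $y(t)=b^Te^{-tA_h}U_0$, and $y_k=y(k\tau)$. Write
\[
 b=\sum_{j=1}^nb_j,\qquad A_hb_j=\lambda_jb_j,\qquad b_j\neq0,\qquad 0<\lambda_1<\dots<\lambda_n,
\]
and put $\mu_j=e^{-\tau\lambda_j}$. Only the distinct eigenvalues seen by $b$ are listed.

\begin{assumption}\label{a:weyl}
There is $\widetilde c>0$ such that $\lambda_j\ge\widetilde c\,j^{2/d}$ for $1\le j\le n$.
\end{assumption}

This follows from the growth condition of~\cite{HXZ}, since deleting eigenvalues can only increase the $j$th one. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

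Fix integers $s\ge0$ and $r\ge1$, and set
\[
 T=(s+r)\tau,\qquad \mathcal K_r^{(s)}=\spanop\{\Phi_\tau^sb,\dots,\Phi_\tau^{s+r-1}b\}.
\]

\begin{definition}[Closure and rollout error]
A closure of order $r$ is a real monic polynomial $p(z)=z^r-\sum_{\ell<r}\alpha_\ell z^\ell$. It is \emph{stable} if its zeros lie in the open unit disk. Its rollout is defined by $\widehat y_k=y_k$ for $s\le k<s+r$ and
\begin{equation}\label{eq:rec}
 \widehat y_{k+r}=\sum_{\ell=0}^{r-1}\alpha_\ell\widehat y_{k+\ell},\qquad k\ge s.
\end{equation}
We set
\[
 R(p)=\sup_{k\ge0}\ \sup_{\|U_0\|_2\le1}|y_{s+k}-\widehat y_{s+k}|,\qquad
 E_r^{(s)}=\sup_{k\ge0}\ \dist\bigl(\Phi_\tau^{s+k}b,\mathcal K_r^{(s)}\bigr).
\]
\end{definition}

The quantity $E_r^{(s)}$ is the supremum over $k$ of the left side of \eqref{eq:HXZ}. By duality,
\begin{equation}\label{eq:dual}
 \dist\bigl(\Phi_\tau^{s+k}b,\mathcal K_r^{(s)}\bigr)
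 =\max\{y_{s+k}:\ \|U_0\|_2\le1,\ y_s=\dots=y_{s+r-1}=0\}.
\end{equation}
The states $\pm U_0$ in \eqref{eq:dual} produce the same samples. Hence $E_r^{(s)}$ bounds from below the worst-case error of every predictor based on these samples, linear or not. In particular, $E_r^{(s)}\le R(p)$.

For functions on $\{\mu_1,\dots,\mu_n\}$ we use the inner product
\[
 \langle f,g\rangle=\sum_{j=1}^n\mu_j^{2s}\|b_j\|_2^2\,f(\mu_j)g(\mu_j),
 \qquad\text{so that}\qquad \|f\|=\|f(\Phi_\tau)\Phi_\tau^sb\|_2 .
\]

\section{Autonomous Delay Closure}\label{sec:rollout}

The results of this section do not use Assumption~\ref{a:weyl}.

\subsection{Rollout Error}

\begin{lemma}[Error representation]\label{lem:rep}
Let $p$ be a closure of order $r$ and $e_k(z)=z^k-(z^k\bmod p)$. Then $R(p)=\sup_{k\ge r}\|e_k\|$, and
\begin{equation}\label{eq:gen}
 \sum_{k\ge0}e_{r+k}(z)\zeta^k=\frac{p(z)}{(1-z\zeta)\,\zeta^rp(1/\zeta)}
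\end{equation}
as power series in $\zeta$. Suppose that the zeros $\theta_1,\dots,\theta_r$ of $p$ lie in $[0,1)$, and put $\delta_i=1-\theta_i$ and $\delta=\min_i\delta_i$. Then the right side of \eqref{eq:gen} is $G_z(\zeta)p(z)/p(1)$, where
\[
 G_z(\zeta)=\frac1{1-z\zeta}\prod_{i=1}^r\frac{\delta_i}{1-\theta_i\zeta}.
\]
For $0\le z<1$, each coefficient of $G_z$ is nonnegative and at most
\begin{equation}\label{eq:env}
 \min\Bigl\{1,\frac\delta{1-z}\Bigr\}\le\frac{2\delta}{1+\delta-z}.
\end{equation}
\end{lemma}

\begin{proof}
The remainders $z^k\bmod p$ satisfy the recurrence \eqref{eq:rec} with starting values $1,z,\dots,z^{r-1}$. Hence $y_{s+k}-\widehat y_{s+k}=U_0^Te_k(\Phi_\tau)\Phi_\tau^sb$, which gives the formula for $R(p)$. Moreover, $e_k=0$ for $k<r$ and $e_{k+r}-\sum_\ell\alpha_\ell e_{k+\ell}=z^kp(z)$. Multiplying by $\zeta^k$ and summing gives \eqref{eq:gen}.

The coefficients $g_j$ of $\prod_i\delta_i/(1-\theta_i\zeta)$ form a convolution of geometric distributions, one of which has largest mass $\delta$. Therefore $0\le g_j\le\delta$ and $\sum_jg_j=1$. The $k$th coefficient of $G_z$ is $\sum_{j\le k}g_jz^{k-j}$, and \eqref{eq:env} follows.
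\end{proof}

\begin{remark}
The closure behind \eqref{eq:HXZ} is $p=\prod_{j\le r}(z-\mu_j)$, for which $\Gamma_{r,r}=\prod_{j\le r}(1+\mu_j)$. Since $|p|\le\prod_{j\le r}\mu_j$ on $[0,\mu_{r+1}]$, Lemma~\ref{lem:rep} already replaces $\Gamma_{r,r}$ by $\prod_{j\le r}\mu_j$, and every $\Gamma_{r,k}$ by $\prod_{j\le r}\mu_j/(1-\mu_j)$. The last product blows up as $\tau\to0$, so a bound uniform in $\tau$ needs a different argument.
\end{remark}

\subsection{Least-Squares Closure}

For $r<n$, let $p_r$ be the closure of order $r$ that minimizes the one-step defect $\|p\|$. For $s=0$ this is the closure that the operator-based method of~\cite[Section~5.1]{HXZ} approximates. For $r\ge n$, put $p_r=z^{r-n}\prod_j(z-\mu_j)$, which is stable and has $R(p_r)=0$. Define
\begin{equation}\label{eq:rho}
 \rho=\min\{\|q\|:\ \deg q\le r-1,\ q(1)=1\}.
\end{equation}

\begin{theorem}[Least-squares rollout]\label{thm:LS}
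The closure $p_r$ is stable, and $R(p_r)\le4\rho$.
\end{theorem}

\begin{proof}
We may assume $r<n$. Then $p_r$ is the monic orthogonal polynomial of degree $r$, so its zeros $\theta_i$ are simple and lie in $(\mu_n,\mu_1)$. This gives stability and $\delta\ge1-\mu_1$. Put
\[
 \varphi=\frac{p_r}{p_r(1)},\qquad \varphi_i=\frac{\delta_i\varphi}{z-\theta_i},\qquad w=\frac{\delta\varphi}{1+\delta-z}.
\]
Lemma~\ref{lem:rep} gives $R(p_r)\le2\|w\|$.

For $i\ne j$, the product $\varphi_i\varphi_j$ is $\varphi$ times a polynomial of degree $r-2$. Thus the $\varphi_i$ form an orthogonal basis of the polynomials of degree less than $r$. Since $\varphi_i(1)=1$, the minimum and the minimizer in \eqref{eq:rho} are given by
\begin{equation}\label{eq:christoffel}
 \rho^{-2}=\sum_i\|\varphi_i\|^{-2},\qquad q=\rho^2\sum_i\|\varphi_i\|^{-2}\varphi_i .
\end{equation}
In particular, $q$ is a convex combination of the $\varphi_i$. Next,
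\[
 \varphi_i-\frac{\delta_i}{\delta_i+\delta}\,\varphi=\frac{1+\delta-z}{\delta_i+\delta}\,\varphi_i .
\]
The inner product of the right side with $w$ is a multiple of $\langle\varphi_i,\varphi\rangle=0$. Hence $\langle\varphi_i,w\rangle=\frac{\delta_i}{\delta_i+\delta}\langle\varphi,w\rangle$, and the fraction is at least $1/2$. Since $0<\delta/(1+\delta-z)\le1$ at the nodes, we obtain
\[
 \|w\|^2\le\langle\varphi,w\rangle\le2\langle q,w\rangle\le2\rho\|w\| .
\]
Therefore
\begin{equation}\label{eq:w}
 \|w\|\le2\rho,\qquad \langle\varphi,w\rangle\le4\rho^2 ,
\end{equation}
and the theorem follows.
\end{proof}

\section{Low-Rank Closure of Optimal Order}\label{sec:main}

The three cases of \eqref{eq:N} can be treated together. Put $\kappa_0=\min\{L^{1/d},(L/T)^{1/2}\}$. Then
\begin{equation}\label{eq:param}
 L=\max\{\kappa_0^d,\ T\kappa_0^2\},\qquad
 \cN_d(L,T)=\frac LT\,\kappa_0^{d-2}=\max\{\kappa_0^d,\ \kappa_0^{2d-2}/T\}.
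\end{equation}

\subsection{Sufficient Memory}

We bound $\rho$ by a trial polynomial with three factors. The first removes the eigenvalues below a cutoff. The second compensates for the growth of the first above the cutoff. The third is a power of $z$, which turns half of the history into burn-in.

\begin{lemma}[Trial polynomial]\label{lem:trial}
Let Assumption~\ref{a:weyl} hold with $\widetilde c=1$. If $\kappa\ge1$ and $r\ge24\kappa^d+2200\,\kappa^{2d-2}/T$, then
\[
 \rho\le\exp\bigl(-\kappa^d-T\kappa^2/4\bigr)\,\|A_h^{-1}b\|_2 .
\]
\end{lemma}

\begin{proof}
Set
\[
 \Lambda=\kappa^2,\quad m=\kappa^d,\quad k=\lceil2m\rceil,\quad
 \ell=\Bigl\lceil\frac{16e^2k}{T\Lambda}\Bigr\rceil,\quad X=\frac{16k\ell}T .
\]
Let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$. With $x=(1-z)/\tau$, define
\[
 D(z)=\prod_{\lambda_j\le\Lambda}\frac{z-\mu_j}{1-\mu_j},\qquad
 f(z)=\frac{X}{2\ell^2x}\bigl(1-\mathcal T_\ell(1-2x/X)\bigr).
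\]
The degree $m'$ of $D$ is at most $m$ by Assumption~\ref{a:weyl}. The function $f$ is a polynomial of degree $\ell-1$, and $f(1)=1$ because $\mathcal T_\ell'(1)=\ell^2$. Since $k\le3m$, the degree $n'$ of $Df^k$ satisfies
\[
 n'+1\le1+m+144e^2m^2/(T\Lambda)\le r/2 .
\]
Thus $q=z^{r-1-n'}Df^k$ is admissible in \eqref{eq:rho}, and $(s+r-1-n')\tau\ge T/2$. It vanishes at $\mu_j$ whenever $\lambda_j\le\Lambda$.

Now let $z=e^{-\tau\lambda}$ with $\lambda>\Lambda$. By concavity of $\lambda\mapsto1-e^{-\tau\lambda}$, each factor of $D$ has modulus at most $(1-z)/(1-\mu_j)\le\lambda/\lambda_j$. Hence
\[
 |D(z)|\le\Bigl(\frac\lambda\Lambda\Bigr)^{m'}\Bigl(\frac{m^{m'}}{m'!}\Bigr)^{2/d}\le\Bigl(\frac{e^2\lambda}\Lambda\Bigr)^m .
\]
The quantity $\frac12|1-\mathcal T_\ell(1-2v)|$ is at most $1$ for $0\le v\le1$ and at most $(4v)^\ell$ for $v\ge1$. In both cases it is at most $e^{2\ell v}$. Since $\lambda e^{-\tau\lambda}\le x\le\lambda$,
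\[
 |f(z)|\le\frac X{\ell^2x}\,e^{2\ell x/X}\le\frac\Lambda{e^2\lambda}\exp\Bigl(\tau\lambda+\frac{T\lambda}{8k}\Bigr).
\]
We have $k\le r/8$, so $k\tau\le T/8$ and $|f(z)|^k\le(\Lambda/(e^2\lambda))^{2m}e^{T\lambda/4}$. Finally, $\Lambda\le m^2\le e^m$ gives $\lambda\le(e\lambda/\Lambda)^m$. Multiplying these estimates,
\[
 \lambda\,|z^sq(z)|\le e^{-T\lambda/2}\,e^{-m}\,e^{T\lambda/4}\le e^{-m-T\Lambda/4}.
\]
The lemma follows, because $\|A_h^{-1}b\|_2^2=\sum_j\lambda_j^{-2}\|b_j\|_2^2$.
\end{proof}

\begin{theorem}[Sufficient memory]\label{thm:upper}
There is a constant $C_d$, depending only on $d$, with the following property. Let Assumption~\ref{a:weyl} hold, and let $\tau>0$, $s\ge0$, $L\ge1$, and $T=(s+r)\tau$. If
\begin{equation}\label{eq:suff}
 r\ge C_d\bigl(1+\cN_d(L,\widetilde cT)\bigr),
\end{equation}
then $\rho\le e^{-4L}\,\widetilde c\,\|A_h^{-1}b\|_2$, and the stable closure $p_r$ satisfies
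\begin{equation}\label{eq:upper}
 E_r^{(s)}\le R(p_r)\le e^{-L}\,\widetilde c\,\|A_h^{-1}b\|_2\le e^{-L}\|b\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Replacing $(A_h,\tau)$ by $(A_h/\widetilde c,\widetilde c\tau)$, we may assume $\widetilde c=1$. Take $\kappa=\max\{1,4\kappa_0\}$. By \eqref{eq:param}, $\kappa^d+T\kappa^2/4\ge4L$. If $4\kappa_0\ge1$, the order required in Lemma~\ref{lem:trial} is at most $C\cN_d(L,T)$. Otherwise $L\ge1$ forces $T>16$, and the required order is at most $162$. This proves the bound on $\rho$. Theorem~\ref{thm:LS} and $\lambda_1\ge1$ now give \eqref{eq:upper}.
\end{proof}

\subsection{A Model Problem}\label{sec:model}

Consider
\begin{equation}\label{eq:model}
 u_t=\sum_{\ell=1}^da_\ell\,\partial_{x_\ell}^2u\quad\text{on }(0,1)^d,\qquad a_\ell=2^{(\ell-1)/d},
\end{equation}
with homogeneous Dirichlet conditions at $x_\ell=0$ and homogeneous Neumann conditions at $x_\ell=1$. After a rescaling of the axes, this is the standard heat equation on a box. The irrational ratios prevent repeated eigenvalues, which a single sensor cannot distinguish.

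We use the grid points $h,2h,\dots,n_hh$ in each coordinate, with $h=1/(n_h+\frac12)$. The operator $-\partial_{x_\ell}^2$ is replaced by $h^{-2}\operatorname{tridiag}(-1,2,-1)$ with last diagonal entry $h^{-2}$. The vector $b$ evaluates the state at a grid point nearest to $(\frac34,\dots,\frac34)$. The boundary conditions and sensor location are those of the experiments in~\cite{HXZ}.

The orthonormal eigenvectors and the eigenvalues of $A_h$ are, for $\bk\in\{1,\dots,n_h\}^d$,
\[
 \psi_\bk(x)=(2h)^{d/2}\prod_\ell\sin\bigl((k_\ell-\tfrac12)\pi x_\ell\bigr),\qquad
 \lambda_{h,\bk}=\frac4{h^2}\sum_\ell a_\ell\sin^2\frac{(k_\ell-\frac12)\pi h}2 .
\]
As $h\to0$, $\lambda_{h,\bk}$ tends to the \emph{limit eigenvalue} $\nu_\bk=\pi^2\sum_\ell a_\ell(k_\ell-\frac12)^2$.

\begin{lemma}[Spectrum of the model problem]\label{lem:model}\leavevmode
\begin{enumerate}
\item[(i)] Assumption~\ref{a:weyl} holds with $\widetilde c=1$, and $\|A_h^{-1}b\|_2\le Ch^{d/2}$.
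\item[(ii)] Fix a finite set of indices. For all small $h$, every sum $\sum\gamma_\bk e^{-\lambda_{h,\bk}t}$ over this set is the observable of an initial state with $\|A_h^{-1}b\|_2\|U_0\|_2\le C\sum|\gamma_\bk|$.
\item[(iii)] If $\bk\ne\bk'$, then $|\nu_\bk-\nu_{\bk'}|\ge c\max\{\nu_\bk,\nu_{\bk'}\}^{-2}$.
\item[(iv)] There is $K\ge1$, depending only on $d$, such that for each $j\ge2$ the window
$W_j=\{\nu:K(j-1)<\sqrt\nu\le Kj\}$ contains at least $13j^{d-1}$ limit eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequality $\sin v\ge2v/\pi$ on $[0,\pi/2]$ gives $\lambda_{h,\bk}\ge|\bk|^2$. So at most $\Lambda^{d/2}$ eigenvalues lie in $(0,\Lambda]$. Also $\|A_h^{-1}b\|_2^2\le(2h)^d\sum_\bk|\bk|^{-4}$, and the series converges for $d\le3$.

(ii) We have $\sqrt2\,|\sin(3(2k-1)\pi/8)|\ge\sqrt2\sin(\pi/8)>\frac12$. Hence $|b^T\psi_\bk|\ge2^{-d}h^{d/2}$ for small $h$. Take $U_0=\sum\gamma_\bk\psi_\bk/(b^T\psi_\bk)$ and use (i).

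(iii) The number $4\pi^{-2}(\nu_\bk-\nu_{\bk'})$ is a nontrivial integer combination of the $a_\ell$. It is therefore a nonzero algebraic integer of $\mathbb Q(2^{1/d})$, and its norm has modulus at least $1$. Its other $d-1\le2$ conjugates have modulus at most $C\max\{\nu_\bk,\nu_{\bk'}\}$.

(iv) For large $\omega$, at least $c\omega^{d-1}$ tuples $(k_2,\dots,k_d)$ satisfy $\nu_{(1,k_2,\dots,k_d)}\le\omega^2$; for $d=1$ we count the empty tuple. For each tuple, $\sqrt{\nu_\bk}$ increases to infinity with $k_1$ in steps of at most $\pi$. Hence $(\omega,\omega+\pi]$ contains at least $c\omega^{d-1}$ of the numbers $\sqrt{\nu_\bk}$. It suffices to take $K$ large.
\end{proof}

\begin{remark}[Mesh dependence]
The discrete $L^2$ norm of the initial state is $h^{d/2}\|U_0\|_2$. For a point sensor, a bound in terms of $\|b\|_2\|U_0\|_2$ therefore deteriorates like $h^{-d/2}$. By (i), for the model problem \eqref{eq:upper} bounds the rollout error by $Ce^{-L}$ times the discrete $L^2$ norm, uniformly in $h$.
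\end{remark}

\subsection{Necessary Memory}

We construct trajectories that vanish at all sampling times and later become visible. For a finite set $S\subset(0,\infty)$, put
\[
 \Pi_S(\nu)=\prod_{\nu'\in S\setminus\{\nu\}}\frac{\nu'}{|\nu'-\nu|},\qquad
 H(S,T)=\sum_{\nu\in S}\nu\,e^{T\nu}\,\Pi_S(\nu).
\]

\begin{lemma}[Hidden trajectories]\label{lem:hidden}
Let $S=\{\nu_0<\dots<\nu_m\}$, let $1\le r\le m$, and let $t_1,\dots,t_r\in[0,T]$. For each $t^*\ge T+2\sum_i1/\nu_i$ there is a function $y(t)=\sum_i\gamma_ie^{-\nu_it}$ such that
\[
 y(t_1)=\dots=y(t_r)=0,\qquad y(t^*)\ge\tfrac12\nu_0e^{-\nu_0(t^*-T)},\qquad\sum_i|\gamma_i|\le H(S,T).
\]
\end{lemma}

\begin{proof}
Let
\[
 Y(t)=\sum_{i=0}^m\nu_ie^{-\nu_i(t-T)}\prod_{j\ne i}\frac{\nu_j}{\nu_j-\nu_i}.
\]
The moduli of its coefficients sum to $H(S,T)$. For $v\ge0$, $Y(T+v)$ is the density of a sum of independent exponential variables with rates $\nu_0,\dots,\nu_m$. In particular, $Y$ has a zero of order $m$ at $T$. Let $\xi$ be the sum of the last $m$ variables, and let $v=t^*-T$. By Markov's inequality,
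\[
 Y(t^*)=\mathbb E\bigl[\nu_0e^{-\nu_0(v-\xi)}\mathbf 1_{\{\xi\le v\}}\bigr]\ge\tfrac12\nu_0e^{-\nu_0v}.
\]

A nontrivial real combination of $m+1$ exponentials has at most $m$ real zeros, counted with multiplicity. So for each multiset $Z$ of $m$ points in $[0,T]$ there is a unique combination $y_Z$ that vanishes on $Z$ and has $y_Z(t^*)=Y(t^*)$. All its coefficients are nonzero. We claim that moving one point of $Z$ to the left decreases the modulus of every coefficient. The lemma then follows by starting from $Y$ and moving $r$ zeros from $T$ to $t_1,\dots,t_r$.

Let $Z'$ have $m-1$ points and let $0\le\sigma<\sigma'\le T$. Put $f=y_{Z'\cup\{\sigma\}}$ and $g=y_{Z'\cup\{\sigma'\}}$, and let $\chi$ be the $i$th coefficient of $f$ divided by that of $g$. With $\omega(t)=\prod_{\zeta\in Z'}(t-\zeta)$, write
\[
 f=(t-\sigma)\,\omega F,\qquad g=(t-\sigma')\,\omega G .
\]
The functions $F$ and $G$ have no real zeros and are positive at $t^*$, so they are positive on $\mathbb R$. The function $f-\chi g$ is nonzero, has at most $m$ terms, and vanishes on $Z'$. It therefore has no further zeros, and
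\[
 (f-\chi g)/\omega=(t-\sigma)F-\chi(t-\sigma')G
\]
has constant sign. It is positive at $\sigma'$. Evaluation at $\sigma$ gives $\chi>0$. Evaluation at $t^*$, where $f=g>0$ and $\omega>0$, gives $\chi<1$.
\end{proof}

It remains to find many limit eigenvalues for which $H(S,T)$ is small. We take their square roots to be roughly equally spaced, and we add extra points at the low end to make up for the scarcity of small eigenvalues.

\begin{lemma}[Choice of eigenvalues]\label{lem:nodes}
For each integer $J\ge1$ and each $T>0$ there is a finite set $S$ of limit eigenvalues such that
\begin{gather*}
 \#S-1\ge c\,(J^d+J^{2d-2}/T),\qquad \min S\le CJ^2,\\
 \sum_{\nu\in S}\frac1\nu\le CJ^{d-2},\qquad H(S,T)\le e^{C(J^d+TJ^2)}.
\end{gather*}
\end{lemma}

\begin{proof}
Put $V=J^{d-1}$ and $P=\max\{2J,\lfloor V/(2K^2T)\rfloor\}$. Using Lemma~\ref{lem:model}(iv), choose $V$ \emph{regular} points in each window $W_j$ with $J<j\le P$, and $12V$ further \emph{extra} points in each $W_j$ with $J<j\le2J$. Let $S$ consist of all these points. Then $\#S-1\ge VP$, $\min S\le4K^2J^2$, and $\sum1/\nu\le13V\sum_{l\ge J}l^{-2}$. This gives the first three assertions.

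Fix $\nu\in S\cap W_i$. We show that
\begin{equation}\label{eq:Pi}
 \Pi_S(\nu)\le e^{CJV}(J/i)^4\,e^{-Vi^2/(2P)}.
\end{equation}
Call $W_j$ \emph{near} if $|j-i|\le1$, and \emph{far} otherwise.

\emph{Regular points in far windows.} A point of $W_j$ with $j\ge i+2$ contributes a factor of at most $l^2/(l^2-i^2)$, where $l=j-1$. These bounds exceed $1$. So taking one point from each such window gives a product of at most
\[
 \prod_{l=i+1}^P\frac{l^2}{l^2-i^2}=\binom{2i}i\prod_{l=1}^i\Bigl(1-\frac i{P+l}\Bigr)\le\binom{2i}ie^{-i^2/(2P)}.
\]
Put $I=i-1$. A point of $W_j$ with $j\le i-2$ contributes at most $j^2/(I^2-j^2)$. If $I\ge J+1$, then
\[
 \prod_{j=J+1}^{I-1}\frac{j^2}{I^2-j^2}=2\binom{2I}I^{-1}\prod_{j=1}^J\frac{I^2-j^2}{j^2}
 \le8\binom{2i}i^{-1}\Bigl(\frac{ei}J\Bigr)^{2J}.
\]
If $I=J$, the product on the left is empty, and the final bound still holds because $4^{J+1}\le8e^{2J}$. Altogether, the regular points in far windows contribute at most
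\begin{equation}\label{eq:regular}
 8^V(ei/J)^{2JV}e^{-Vi^2/(2P)}.
\end{equation}

\emph{The remaining points when $i\le4J$.} By Lemma~\ref{lem:model}(iii), a point in a near window contributes at most $Ci^6$. There are at most $39V$ such points, and $(CJ^6)^{39V}\le e^{CJV}$. An extra point $\nu'$ in a far window $W_j$ contributes at most
\[
 \frac{\sqrt{\nu'}}{|\sqrt{\nu'}-\sqrt\nu|}\le\frac{2J}{|j-i|-1}.
\]
Each value of $|j-i|$ occurs for at most two windows. So these points contribute at most $\prod_{l=1}^{2J}(2J/l)^{24V}\le e^{48JV}$. Together with \eqref{eq:regular}, this gives \eqref{eq:Pi}.

\emph{The remaining points when $i>4J$.} The near windows now contain only regular points, which contribute at most $(Ci^6)^{3V}\le e^{CJV}(i/J)^{18V}$. Each of the $12JV$ extra points satisfies $\nu'\le4K^2J^2\le\nu/4$, and contributes at most $4\nu'/(3\nu)\le(3J/i)^2$. After multiplication by \eqref{eq:regular}, the total exponent of $i/J$ is
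\[
 2JV+18V-24JV\le-4 .
\]
This proves \eqref{eq:Pi} in the second case.

If $P=2J$, then $T\nu\le4K^2TJ^2$. Otherwise $P\le V/(2K^2T)$, and $T\nu\le TK^2i^2\le Vi^2/(2P)$. In either case \eqref{eq:Pi} gives
\[
 H(S,T)\le e^{C(JV+TJ^2)}\sum_{i>J}13V\,K^2i^2\,(J/i)^4\le e^{C(J^d+TJ^2)}. \qedhere
\]
\end{proof}

\begin{theorem}[Necessary memory]\label{thm:lower}
There are constants $c_d,L_d>0$ such that the following holds for the model problem. Let $L\ge L_d$, $T>0$, and
\[
 1\le r\le c_d\,\cN_d(L,T),
\]
and let $h$ be small enough, depending only on $d$, $L$, and $T$. Then for any $t_1,\dots,t_r\in[0,T]$ there are an initial state with $\|U_0\|_2=1$ and a time $t^*\in\{2T,3T,\dots\}$ such that
\[
 y(t_1)=\dots=y(t_r)=0,\qquad y(t^*)\ge e^{-L}\|A_h^{-1}b\|_2 .
\]
In particular, $E_r^{(s)}\ge e^{-L}\|A_h^{-1}b\|_2$ whenever $(s+r)\tau=T$.
\end{theorem}

\begin{proof}
Let $J\ge1$ and take $S$ from Lemma~\ref{lem:nodes}. For small $h$, the corresponding eigenvalues of $A_h$ are distinct and form a set $S_h$ that satisfies the same four estimates, with larger $C$. Suppose that $r\le\#S-1$. Apply Lemma~\ref{lem:hidden} to $S_h$, with $t^*$ the smallest admissible multiple of $T$. Then $\nu_0\ge1$ and $\nu_0(t^*-T)\le C(J^d+TJ^2)$. By Lemma~\ref{lem:model}(ii) and normalization, there is a unit initial state with $y(t_1)=\dots=y(t_r)=0$ and
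\[
 y(t^*)\ge e^{-C_0(J^d+TJ^2)}\|A_h^{-1}b\|_2 ,
\]
where $C_0\ge1$ depends only on $d$.

Choose $L_d=(2C_0)^d$ and $c_d\le(2C_0)^{-d}$. If $\kappa_0<2C_0$, then $\kappa_0<L^{1/d}$, so $L=T\kappa_0^2$ and $\cN_d(L,T)=\kappa_0^d<1/c_d$. This contradicts $r\ge1$. Hence $J=\lfloor\kappa_0/(2C_0)\rfloor$ satisfies $J\ge1$ and $J\ge\kappa_0/(4C_0)$. By \eqref{eq:param},
\[
 C_0(J^d+TJ^2)\le L,\qquad \#S-1\ge c\,\cN_d(L,T).
\]
Decreasing $c_d$ if necessary proves the first assertion. The second follows from \eqref{eq:dual}, since $t^*$ is a multiple of $\tau$.
\end{proof}

\begin{remark}
The theorem also covers adaptive sampling: apply it to the times that a method selects when all its readings are zero. The method then cannot distinguish $U_0$ from $-U_0$. For the model problem, therefore, nonuniform delays and nonlinear predictors can save at most a constant factor in the number of samples. Other pairs $(A_h,b)$ that satisfy Assumption~\ref{a:weyl} may need fewer delays.
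\end{remark}

\subsection{Closure at a Given Time Lag}

We first express the two bounds in terms of $\tau$ when there is no burn-in. Put
\[
 r_0(L,\tau)=
 \begin{cases}
  \max\{\tau^{-1/2},\ (L/\tau)^{1/3}\},&d=1,\\
  (L/\tau)^{1/2},&d=2,\\
  \min\{L^{2/3}\tau^{-1/2},\ (L/\tau)^{3/5}\},&d=3.
 \end{cases}
\]

\begin{corollary}[Closure without burn-in]
Let $s=0$. Under Assumption~\ref{a:weyl}, the estimate \eqref{eq:upper} holds if $L\ge1$ and $r\ge C_d(1+r_0(L,\widetilde c\tau))$. For the model problem, $E_r^{(0)}\ge e^{-L}\|A_h^{-1}b\|_2$ if $L\ge L_d$, $1\le r\le c_d\,r_0(L,\tau)$, and $h$ is small enough.
\end{corollary}

\begin{proof}
The function $r\mapsto\cN_d(L,r\tau)$ is decreasing and has the fixed point $r_0(L,\tau)$. We may take $c_d\le1\le C_d$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} apply.
\end{proof}

For fixed $\tau$, the constant in the exponent can be identified. List the limit eigenvalues as $\nu_{(1)}<\nu_{(2)}<\cdots$. Counting lattice points in an ellipsoid gives
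\begin{equation}\label{eq:weyl}
 \nu_{(j)}\sim c_Wj^{2/d},\qquad c_W=4\pi^2\bigl(\sqrt{a_1\cdots a_d}\,/\,|B_d|\bigr)^{2/d},
\end{equation}
where $|B_d|$ is the volume of the unit ball.

\begin{theorem}[Exact rate]\label{thm:exact}
Consider the model problem with $\tau>0$ fixed, and let $\mathcal E$ be either $E_r^{(s)}$ or $R(p_r)$. The upper and lower limits of $\log(\|A_h^{-1}b\|_2/\mathcal E)$ as $h\to0$ are both
\[
 (1+o(1))\,c_W\,\tau\,r^{2/d}\Bigl(s+\frac d{d+2}\,r\Bigr)\qquad\text{as }r\to\infty,
\]
uniformly in $s\ge0$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $\tau$. Let $r\ge2$. By Lemma~\ref{lem:model} and the bound $\lambda_{h,\bk}\ge|\bk|^2$, we have $\lambda_j\to\nu_{(j)}$ for each fixed $j$ as $h\to0$.

For the upper bound, take $q=z\prod_{j\le r-2}(z-\mu_j)/(1-\mu_j)$ in \eqref{eq:rho}. We have $\lambda e^{-\tau\lambda}\le1/\tau$, and the product $\prod_{j\ge1}(1-e^{-\tau j^{2/d}})^{-1}$ converges. Theorem~\ref{thm:LS} therefore gives
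\[
 R(p_r)\le C\,\mu_{r-1}^s\,\mu_1\cdots\mu_{r-2}\,\|A_h^{-1}b\|_2 .
\]

For the lower bound, take $y(t)=\sum_{i\le r+1}\gamma_ie^{-\lambda_it}$ with
\[
 \gamma_i=\mu_i^{-s}\prod_{j\le r+1,\ j\ne i}(\mu_i-\mu_j)^{-1}.
\]
Then $y_{s+k}$ is the divided difference of $z^k$ at $\mu_1,\dots,\mu_{r+1}$. It equals $0$ for $0\le k<r$ and $1$ for $k=r$. By Lemma~\ref{lem:model}(iii) and \eqref{eq:weyl}, for small $h$,
\[
 |\mu_i-\mu_j|=\max\{\mu_i,\mu_j\}\bigl(1-e^{-\tau|\lambda_i-\lambda_j|}\bigr)\ge c\,r^{-4}\max\{\mu_i,\mu_j\}.
\]
Also $\prod_{j\ne i}\max\{\mu_i,\mu_j\}\ge\mu_1\cdots\mu_r$. Lemma~\ref{lem:model}(ii) and \eqref{eq:dual} now give
\[
 E_r^{(s)}\ge e^{-Cr\log r}\,\mu_{r+1}^s\,\mu_1\cdots\mu_r\,\|A_h^{-1}b\|_2 .
\]
Take logarithms in both bounds, let $h\to0$, and use \eqref{eq:weyl} and $r\log r=o(r^{1+2/d})$.
\end{proof}

The term proportional to $s$ has the form of the exponent in \eqref{eq:HXZ}. The second term shows that, at leading order, a history of $r$ samples is worth a further $dr/(d+2)$ steps of burn-in.

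\section{Computation from Data}\label{sec:data}

When $A_h$ is unknown, the closure is fitted to short bursts, as in~\cite[Section~5.2]{HXZ}. We consider $M$ independent initial states with distribution $N(0,I)$ and one noise-free burst $(y_s^{(i)},\dots,y_{s+r}^{(i)})$ from each. Let $\widehat p$ be the closure whose coefficients minimize
\[
 \sum_{i=1}^M\Bigl(y^{(i)}_{s+r}-\sum_{\ell=0}^{r-1}\alpha_\ell\,y^{(i)}_{s+\ell}\Bigr)^2 .
\]
The error $R(\widehat p)$ is still measured over all initial states and all future times.

We use two Gaussian estimates, each valid with probability at least $1-e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^r$ has norm at most $\sqrt r+t$. A standard Gaussian $M\times r$ matrix with $M\ge r$ has smallest singular value at least $\sqrt M-\sqrt r-t$; see~\cite[Theorem~II.13]{DS}.

\begin{theorem}[Data-driven closure]\label{thm:data}
Let $r<n$, $t>0$, and $M\ge45(\sqrt r+t)^2/(1-e^{-\tau\lambda_1})$. With probability at least $1-2e^{-t^2/2}$, the closure $\widehat p$ is stable and $R(\widehat p)\le9\rho$. If the hypotheses of Theorem~\ref{thm:upper} also hold, then on the same event
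\[
 R(\widehat p)\le e^{-L}\,\widetilde c\,\|A_h^{-1}b\|_2 .
\]
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:LS}. Write
\[
 \frac{\widehat p}{p_r(1)}=\varphi-g,\qquad g=\sum_i\gamma_i\varphi_i,\qquad \eta_i=\gamma_i\frac{\|\varphi_i\|}{\|\varphi\|}.
\]
The polynomials $\varphi_1,\dots,\varphi_r,\varphi$ are orthogonal. As $f$ ranges over them, the variables $U_0^Tf(\Phi_\tau)\Phi_\tau^sb/\|f\|$ are therefore independent standard Gaussians. Thus $\eta$ minimizes $\|\xi-Z\eta\|_2$, where $Z\in\mathbb R^{M\times r}$ and $\xi\in\mathbb R^M$ are independent and standard Gaussian. Given $Z$, the projection of $\xi$ onto the range of $Z$ is an $r$-dimensional standard Gaussian. Hence, with the stated probability,
\[
 \|\eta\|_2\le\frac{\sqrt r+t}{\sqrt M-\sqrt r-t}\le\Bigl(\frac{1-\mu_1}{32}\Bigr)^{1/2}\le\Bigl(\frac\delta{32}\Bigr)^{1/2}.
\]
Since $\delta/(1+\delta-z)\ge\delta/2$ at the nodes, \eqref{eq:w} gives $\|\varphi\|^2\le8\rho^2/\delta$. Therefore $\|g\|=\|\eta\|_2\|\varphi\|\le\rho/2$. By the Cauchy--Schwarz inequality and \eqref{eq:christoffel}, $\sum_i|\gamma_i|\le\|g\|/\rho\le\frac12$.

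Now
\[
 \frac{\widehat p(1/\zeta)}{p_r(1/\zeta)}=1-B(\zeta),\qquad B(\zeta)=\sum_i\gamma_i\frac{\delta_i\zeta}{1-\theta_i\zeta},
\]
and the moduli of the coefficients of $B$ sum to at most $\frac12$. So $1-B$ has no zero in the closed unit disk, and $\widehat p$ is stable. The moduli of the coefficients of $1/(1-B)$ sum to at most $2$.

For $\widehat p$, the series \eqref{eq:gen} equals $(\varphi(z)-g(z))G_z(\zeta)/(1-B(\zeta))$. By \eqref{eq:env}, each of its coefficients has modulus at most $2(2|w(z)|+|g(z)|)$ at the nodes. Thus $R(\widehat p)\le2(4\rho+\rho/2)=9\rho$. The last assertion follows from the bound on $\rho$ in Theorem~\ref{thm:upper}, since $9e^{-4L}\le e^{-L}$.
\end{proof}

\section{Summary}

Under Weyl-type growth of the visible spectrum, a constant multiple of $1+\cN_d(L,\widetilde cT)$ delays gives a stable closure with normalized error $e^{-L}$ at all future times. One-step least squares produces such a closure, either from the operator or, with high probability, from sufficiently many Gaussian bursts. For the model problem \eqref{eq:model} on fine meshes and with $L$ above a constant, no predictor or sampling pattern improves this order, and at a fixed lag the least-squares closure also attains the optimal leading constant in the exponent. All results assume exact arithmetic and noise-free samples, and the constants $c_d$ and $C_d$ have not been optimized.

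\end{document}
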